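# Replicable Reinforcement Learning without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably replicable reinforcement learning has so far relied on a generative model or on episodic resets. Eaton et al. (2023) left open the non-episodic setting, in which an agent has one trajectory and two runs may never see the same parts of the environment. We show that two such runs cannot learn while using the same policy at each time step. They can, however, replicate exactly if each state keeps its own clock. In every finite MDP, and from any two start states, two runs of our algorithm with a shared seed take the same action on the $k$-th visit to each state, for all $k$, with probability $1-\rho$. All but polynomially many of these actions are $\varepsilon$-optimal, with no assumption on mixing, connectivity or traps. In weakly communicating MDPs the algorithm has regret $\tilde O(\sqrt T/\rho)$, up to polynomial factors in the size and bias span of the MDP. If the agent is restarted at externally chosen states, the same requirement makes exploration exponentially hard, even in deterministic tabular MDPs.

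## 1 Introduction

A learning algorithm is replicable if two runs with a shared seed and independent data produce the same result with high probability (Impagliazzo et al., 2022). For an agent that learns while acting, the result is its behavior. A replicable bandit algorithm pulls the same sequence of arms in both runs (Esfandiari et al., 2023). The replicable R-max of Eaton et al. (2023) executes the same sequence of policies.

These guarantees rest on the ability to repeat an experiment: both runs execute one policy many times from one initial distribution, and so collect nearly the same statistics. The original $E^3$ and R-max algorithms need no such ability (Kearns and Singh, 2002; Brafman and Tennenholtz, 2002), and a deployed agent often lacks it. Eaton et al. (2023) therefore named the non-episodic setting as an important open direction.

This setting has an obstacle that rounding of estimates cannot remove. One chance transition may hold a run in some region for exponentially long, or forever. Two runs can then reach the same state with entirely different knowledge. To act alike, each must use only what the other is certain to have learned, without knowing where the other has been. We show that this common knowledge can be computed from a single run, and that it suffices for efficient exploration.

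For an MDP with $S$ states and $A$ actions, our contributions are as follows.

- **Replication by time is impossible** (Theorem 3.2). We therefore index actions by the number of visits to the current state. For bandits this gives the standard definition.
- **Replication by visits is possible in every MDP** (Theorems 4.2 and 4.3). Every action is replicated, including the exploratory ones. After $\tilde O(\mathrm{poly}(S,A,\frac1{1-\gamma})/(\rho^2\varepsilon^2))$ visits to a state, the action there is fixed and $\varepsilon$-optimal.
- **Square-root regret is possible** (Theorem 4.4), with no dependence on the diameter or mixing time.
- **The unbroken trajectory matters** (Theorem 5.1). With external restarts every $d+2$ steps, replication by visits can require $A^{\Omega(d)}$ episodes, although ordinary R-max has at most $SA$ suboptimal episodes.

The dependence of our upper bounds on $\varepsilon$, $\rho$ and $T$ is optimal up to logarithms. The polynomials in $S$ and $A$ have high degree.

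## 2 Preliminaries

### 2.1 Reinforcement learning

An MDP has a set $\mathcal S$ of $S\ge2$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown transition kernel $P$. We write $PV(s,a)=\sum_zP(z|s,a)V(z)$ and $\mathrm{sp}(V)=\max V-\min V$. The agent produces one trajectory $s_1,a_1,s_2,\dots$.

We represent the environment by independent infinite sequences of *samples* from $P(\cdot|s,a)$, one sequence per pair. The $i$-th use of a pair reveals its $i$-th sample. The notation $\tilde O$ hides polylogarithmic factors in all parameters.

**Discounted setting.** Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The *gap* of an action is $V^*(s)-Q^*(s,a)$, and the action is $\varepsilon$-optimal if its gap is at most $\varepsilon$. The MDP is arbitrary.

**Average-reward setting.** We are given $T$ and $C\ge1$, and assume that there are $g\in[0,1]$ and $h:\mathcal S\to[0,C]$ with
$$g+h(s)=\max_a\,[r(s,a)+Ph(s,a)]\quad\text{for all }s.\tag{1}$$
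This holds in every weakly communicating MDP with optimal bias span at most $C$ (Puterman, 1994). The regret is $Tg-\sum_{t\le T}r(s_t,a_t)$.

### 2.2 Replicability

All internal randomness of an algorithm is contained in its *seed*. Following Impagliazzo et al. (2022), we compare two runs with the same seed and independent samples. An output is *$\rho$-replicable* if it is identical in the two runs with probability at least $1-\rho$. Throughout, the failure parameter satisfies $\delta\le\rho/4$.

## 3 Replicable reinforcement learning without resets

Two runs in a stochastic MDP visit different states, so their action sequences cannot be compared directly. If they use the same policy at each time, they satisfy the following condition.

**Definition 3.1 (Replication by time).** An algorithm is $\rho$-replicable *by time* if, with probability at least $1-\rho$, two runs take the same action whenever they occupy the same state at the same time.

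Without resets this condition prevents learning. An experienced run must imitate one that has only just arrived.

**Theorem 3.2.** *For every $T\ge2$ there are two MDPs with five states and two actions, satisfying (1) with $C=1$, for which the following holds. If an algorithm is $\frac1{20}$-replicable by time on both, then on one of them its expected regret over $2T+2$ steps is at least $T/25$. So is its expected number of actions of gap $\gamma$.*

*Proof.* Group the steps into rounds $0,\dots,T$ of two steps each. The agent starts at $w$, which leads to $w'$. From $w'$ it goes to $x$ with probability $1/T$ and otherwise to $w$. Both waiting states pay $1/2$.

The state $x$ pays $0$. Its action $a^*\in\{1,2\}$ leads to a state paying $1$, and its other action leads to a state paying $0$. Both of these return to $x$. Equation (1) holds with $g=1/2$ and span $1$. The regret equals the number of wrong actions at $x$, and each has gap $\gamma$.

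Let $\tau$ be the first round that begins at $x$. It is independent of the seed. We have $\Pr[\tau=t]\ge1/(eT)$ for $1\le t\le T$, and $\sum_{t\le T}\Pr[\tau\le t]\ge T/e$.

Let $\alpha_t$ be the action taken at $x$ in round $t$ by a run with $\tau=t$. It depends only on the seed, and not on $a^*$. Let $a_t$ be the action of the first run in round $t$. Conditioning on the arrival round of the second run gives
$$\frac1{eT}\sum_{t=1}^T\Pr[\tau\le t,\ a_t\ne\alpha_t]\le\frac1{20}.$$
For one choice of $a^*$ we have $\sum_t\Pr[\tau\le t,\ \alpha_t\ne a^*]\ge T/(2e)$. The expected number of wrong actions is then at least $T/(2e)-eT/20\ge T/25$. ∎

We therefore compare the runs at equal visit counts. The *log* of a run records the action $\sigma(x,k)$ taken on its $k$-th visit to each state $x$.

**Definition 3.3 (Replication by visits).** An algorithm is $\rho$-replicable *by visits* if, for every MDP and every two start states,
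$$\Pr\big[\sigma^{(1)}(x,k)=\sigma^{(2)}(x,k)\text{ for all }(x,k)\text{ at which both are defined}\big]\ge1-\rho.$$

The definition concerns only observable behavior, and it exempts no initial exploration phase. The usual explore-or-exploit rule does not satisfy it, because the set of known states at the $k$-th visit to $x$ varies between runs.

## 4 Algorithms

### 4.1 Shadow R-max

On its $k$-th visit to $x$, the agent simulates a *shadow*: a deterministic copy of itself that starts at $x$ and runs until its own $k$-th visit. The agent then plans using only what the shadow has experienced. The shadow does not depend on the agent's route, but we will show that the agent always has the data needed to simulate it.

The shadow takes its transitions from replicable substitutes for the samples.

**Lemma 4.1 (Successor lists).** *Let $0<\eta\le1/20$. There are a positive integer $b=\tilde O(S^5A^2/(\rho^2\eta))$ and a procedure that assigns an infinite list of states to each pair $(x,a)$, with the following properties.*

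1. *The $i$-th list entry is a function of the seed and the first $\lceil i/2\rceil$ samples of the pair.*
2. *With probability at least $1-\delta$ the run is **good**, in this sense. For every pair, every $Y\subseteq\mathcal S$ and every $n$, the number of the first $n$ list entries in $Y$ is within $\eta nP(Y|x,a)+b$ of $nP(Y|x,a)$. The same holds for the first $n$ samples.*
3. *With probability at least $1-\rho$, two runs are both good and have identical lists.*

The proof, by randomized rounding, is in Appendix A.1.

**Parameters.** The algorithm takes a discount $\gamma$, a span bound $C$ and an integer $N\ge100S^6A^3/\rho^2$. Set
$$\eta=\frac{S^2A^{3/2}}{\rho\sqrt N}\le\frac1{10S},\qquad J=\lceil70(S^2\eta N+SAb)\rceil,\qquad L=1+\lfloor\log_2N\rfloor.$$
Our bounds are expressed through
$$X=3S^4ALJ=\tilde O\big(S^8A^{5/2}\sqrt N/\rho\big).\tag{2}$$

**Knowledge.** An *item* is a triple $(y,a,j)$ with $0\le j<L$, so there are $SAL$ items. For a vector $v$ of counts indexed by states, define
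$$K(v)=\{(y,a,j):\ a\text{ occurs at least }2^j\text{ times among }\sigma(y,1),\dots,\sigma(y,\min(v(y),N))\}.$$

**Planning.** If $z$ occurs $F$ times among the first $2^j$ list entries of $(y,a)$, the item $(y,a,j)$ gives the estimate $(F-b)_+/((1+\eta)2^j)$ of $P(z|y,a)$. Let $p_K(z|y,a)$ be the largest estimate given by an item of $K$, or $0$ if there is none. Let $\mu_K(y,a)=1-\sum_zp_K(z|y,a)$. In a good run $p_K\le P$, and
$$(y,a,j)\in K\ \Longrightarrow\ \mu_K(y,a)\le2\eta+2Sb/2^j.\tag{3}$$
We send the missing mass to the best state:
$$Q_K[V](y,a)=r(y,a)+\gamma\Big(\sum_zp_K(z|y,a)V(z)+\mu_K(y,a)\max V\Big).$$
This quantity is nonincreasing in $K$ and satisfies
$$r+\gamma PV\ \le\ Q_K[V]\ \le\ r+\gamma PV+\mu_K\,\mathrm{sp}(V).\tag{4}$$
Let $\mathrm{clip}(V)=\min(V,\,C+\min V)$. Clipping is monotone and commutes with adding constants. Hence $V\mapsto\mathrm{clip}(\max_aQ_K[V])$ is a monotone $\gamma$-contraction. Let $V_K$ be its fixed point, and let $Q_K=Q_K[V_K]$. All ties are broken in a fixed order.

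> **Algorithm 1: Shadow R-max.** On the $k$-th visit to $x$:
>
> - If $k\le N$, compute $v_{x,k-1}=\mathrm{Shadow}(x,k-1)$. Set the *label* $K(x,k)=K(v_{x,k-1})$ and play $\sigma(x,k)=\arg\max_aQ_{K(x,k)}(x,a)$.
> - If $k>N$, play $\pi(x)$, the most frequent action among $\sigma(x,1),\dots,\sigma(x,N)$.

Once $x$ has $N$ log entries, we regard $\sigma(x,k)=\pi(x)$ and $K(x,k)=K(x,N)$ as defined for all $k>N$. These entries are *frozen*.

> **Algorithm 2: Shadow$(x,n)$.** Start at $x$ with all counters at zero. Repeat the following, where $y$ is the current position, until the shadow is at $x$ and has made $n$ moves from $x$.
>
> - If $y\ne x$ and the shadow has jumped from $y$ fewer than $J$ times, **jump** to $x$.
> - Otherwise **move**. On the shadow's $k$-th move from $y$, go to its next unused entry in the list of $(y,\sigma(y,k))$.
>
> Return the vector $v_{x,n}$ of numbers of moves made from each state.

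The destination of the $k$-th move from $y$ is the same for every shadow. Let $u(y)$ be the number of departures the agent has made from $y$ so far. A log entry $(y,k)$ is *available* if $\min(k,N)\le u(y)$. The $i$-th list entry of a pair is available if the agent has used that pair at least $i/2$ times.

If a shadow requests an unavailable entry, or some $\mu_K$ is negative, the agent plays a fixed action from then on. We will see that this never happens in a good run.

**Theorem 4.2 (Replicability).** *Algorithm 1 is $\rho$-replicable by visits. On the same event, the two runs also use the same label, model and value function at each visit that both make.*

**Theorem 4.3 (Discounted MDPs).** *Let $\varepsilon\in(0,1)$ and $C=H$. There is a choice*
$$N=\tilde O\left(\frac{S^{16}A^7H^6}{\rho^2\varepsilon^2}\right)$$
*such that in every MDP, with probability at least $1-\delta$, the action $\pi(x)$ is $\varepsilon$-optimal at every state $x$ visited at least $N$ times. In particular, at most $SN$ actions of the entire infinite trajectory are not $\varepsilon$-optimal.*

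Thus the two runs settle on the same policy at every state that both visit $N$ times. Appendix A.2 derives a polynomial bound on the sample complexity of exploration in the sense of Kakade (2003).

**Theorem 4.4 (Average reward).** *Assume (1) and $T\ge100S^6A^3/\rho^2$. With $N=T$ and $\gamma=1-1/T$, the regret of Algorithm 1 is $\tilde O(CS^8A^{5/2}\sqrt T/\rho)$ with probability at least $1-2\delta$.*

For smaller $T$, playing a fixed action meets the same bound.

### 4.2 Replicability

All lemmas below concern a good run. The first says that the shadow never outruns the agent's data. Some counts $u(y)$ may be arbitrarily large, so a relative error of $\eta$ can exceed any fixed additive allowance. The proof finds a cut across which the relative errors are outweighed by the difference between the two walks.

**Lemma 4.5 (Availability).** *Suppose the agent is at $x$ and $n=u(x)<N$. Then $\mathrm{Shadow}(x,n)$ requests only available entries and terminates. In particular, $\min(v_{x,n},N)\le u$.*

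*Proof.* Put $\theta=10S\eta\le1$ and $B=\theta N+1$. Consider any moment of the simulation up to which all requests have been available, and let $v$ be the shadow's move counts. Call $y\ne x$ *open* if the shadow has made all $J$ jumps from it. We claim that
$$v(y)+B\le(1+\theta)u(y)\quad\text{for every open }y.\tag{5}$$

*Ideal flows.* For this proof, extend each log with fewer than $N$ entries arbitrarily, making it constant after entry $N$. For real $k\ge0$, define
$$W_y(k,Y)=\int_0^kP\big(Y\,|\,y,\sigma(y,\lceil i\rceil)\big)\,di.$$
Summing Lemma 4.1 over actions shows that, for both the agent's departures and the shadow's moves, the number of the first $k$ from $y$ that land in $Y$ is
$$\text{within }\ \eta W_y(k,Y)+Ab\ \text{ of }\ W_y(k,Y).\tag{6}$$
The function $W_y(\cdot,Y)$ is nondecreasing and 1-Lipschitz. It has the form $pk+R(k)$, where $R$ is 1-Lipschitz, $R(0)=0$, and $R$ is constant on $[N,\infty)$. Therefore
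$$|W_y(\lambda k,Y)-\lambda W_y(k,Y)|\le2\theta N\quad\text{for }1\le\lambda\le1+\theta.\tag{7}$$

*A cut.* Suppose (5) fails. For $0\le j\le S$, let $\lambda_j=(1+5\eta)^j\le1+\theta$ and
$$Z_j=\{\text{open }y:\ v(y)+B>\lambda_ju(y)\}.$$
These $S+1$ sets are nested and nonempty, and they omit $x$. Hence $Z_j=Z_{j+1}=:Z$ for some $j<S$. Write $\lambda=\lambda_j$.

On $Z$ we have $v\ge(1+5\eta)\lambda u-B$. Off $Z$ we have $v\le\lambda u$. For states that are not open, this holds because $v(x)\le u(x)$ and $v=0$ at the others.

Define
$$I_u=\sum_{y\notin Z}W_y(u(y),Z),\qquad O_u=\sum_{y\in Z}W_y(u(y),\mathcal S\setminus Z),$$
and define $I_v,O_v$ in the same way. By (7),
$$I_v\le\lambda I_u+2S\theta N,\qquad O_v\ge(1+5\eta)\lambda O_u-2S\theta N-SB.$$

*Conservation.* The agent is now outside $Z$, so it has left $Z$ at least as often as it has entered. The shadow started outside $Z$, so it has entered at least as often as it has left. All of the shadow's entrances are moves, and at least $J$ of its exits are jumps. By (6),
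$$(1-\eta)I_u\le(1+\eta)O_u+SAb,\qquad(1-\eta)O_v+J\le(1+\eta)I_v+SAb.$$
Combining the last four inequalities, and using $\lambda\frac{1+\eta}{1-\eta}\le3$, gives
$$J\le\lambda\Big(\frac{(1+\eta)^2}{1-\eta}-(1-\eta)(1+5\eta)\Big)O_u+4SAb+6S\theta N+S.$$
The coefficient of $O_u$ is nonpositive because $\eta\le1/20$. So $J\le4SAb+60S^2\eta N+S$, which contradicts the choice of $J$. This proves (5).

*The next request.* Suppose the shadow is about to make its $k$-th move from $y$. If $k\le u(y)$, the log entry and the list entry are both available. This is always the case for $y=x$.

Otherwise $y$ is open, and (5) gives $0<k-u(y)\le\theta(u(y)-N)$. So $u(y)>N$, and the log entry is available. The agent has used $\pi(y)$ some number $m\ge u(y)-N$ of times. The requested list index is $m+k-u(y)\le2m$, so that entry is available too.

Finally, (5) bounds the number of moves, and there are at most $SJ$ jumps. The simulation therefore terminates. ∎

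*Proof of Theorem 4.2.* With probability at least $1-\rho$, both runs are good and have the same lists. Suppose that the action or label differs at some visit made by both runs. Let $(x,k)$ be the earliest such visit in the first run. Then $k\le N$, since frozen entries are determined by earlier ones.

Both runs simulate $\mathrm{Shadow}(x,k-1)$. As long as the simulations coincide, they request the same log entry. By Lemma 4.5 it is available in both runs. In the first run it is determined by earlier visits, so its value is the same in both.

The simulations therefore coincide to the end. They give the same label, and hence the same model, value function and action. This is a contradiction. ∎

### 4.3 How knowledge spreads

Different states act on different labels. A state might keep sending the agent toward a region that its successors already know to be poor. We show that this can happen only a bounded number of times.

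Let $\mathrm{in}_v(z)$ be the number of arrivals at $z$ produced by the first $v(y)$ shadow moves from each state $y$.

**Lemma 4.6 (Least action).** *Let $v=v_{x,n}$ be computed by the agent. Then $\mathrm{in}_v\le v+J$, and $v_{y,k-1}\le v$ whenever $1\le k\le\min(v(y),N)$. Consequently $K(y,k)\subseteq K(x,n+1)$ for all $k\le v(y)$. In particular, labels at each state increase with the visit count.*

*Proof.* The shadow is a closed walk with at most $J$ jumps from each state. This gives $\mathrm{in}_v\le v+J$.

Suppose $\mathrm{Shadow}(y,k-1)$ first exceeds $v$ by making move number $v(z)+1$ from $z$. Then $z\ne y$, so it has arrived at $z$ a total of $v(z)+1+J$ times. Its jumps land at $y$, so all these arrivals came from moves counted in $\mathrm{in}_v(z)$. This is a contradiction. The statements about labels follow because $K(\cdot)$ is monotone. ∎

The next lemma holds for any finite walk on $\mathcal S$.

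**Lemma 4.7 (Crossings).** *Mark an initial segment of the departures from each state. Suppose that for every $Z\subseteq\mathcal S$, the marked steps entering $Z$ outnumber those leaving $Z$ by at most $\Delta$. Then at most $S(\Delta+2)$ marked steps are immediately followed by an unmarked step.*

*Proof.* Let $Z_t$ be the set of states with no marked departure at time $t$ or later. These sets increase with $t$, so $Z_{t+1}\ne Z_t$ at most $S$ times. At any other time $t$, a marked step followed by an unmarked step enters $Z_t$.

Fix one of the at most $S$ nonempty values $Z$ of this sequence. Let $[t_0,t_1]$ be the interval of steps with $Z_t=Z$, and suppose $c$ of them enter $Z$. Three facts hold:

- Every marked exit from $Z$ precedes $t_0$.
- Every entrance up to time $t_1$ is marked, since its origin has a marked departure at time $t_1$ or later.
- Before $t_0$, the exits from $Z$ outnumber the entrances by at most one.

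Together they give $c-1\le\Delta$. The total is at most $S+S(\Delta+1)$. ∎

From now on we call the agent's own steps moves as well. In any walk, the $k$-th move from $y$ carries the label $K(y,k)$ and is *unfrozen* if $k\le N$. We write $K_t$ for the label of step $t$.

**Lemma 4.8 (Few surprises).** *Consider a shadow computed by the agent, or the first $N$ steps of the agent's trajectory. Then*
$$\sum_t|K_{t+1}\setminus K_t|\le X,$$
*where the sum is over the unfrozen moves $t$ that are followed by a move.*

*Proof.* Fix a state $y$ and an item $i$. We count the unfrozen moves from $y$ that lack $i$ and are followed by a move containing $i$. If there are any, let $k\le N$ be the largest index of an unfrozen move from $y$ in the walk that lacks $i$. Put $v=v_{y,k-1}$.

The walk makes at least $v(z)$ moves from each $z$. This follows from Lemma 4.6 for a shadow and from Lemma 4.5 for the agent. Mark the first $v(z)$ moves from each $z$, and mark all jumps. The marked steps form an initial segment of the departures from each state. By Lemma 4.6, every marked move has a label contained in $K(y,k)$, and so lacks $i$.

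With successors taken from the lists, the net flow of marked moves into any set $Z$ is
$$\sum_{z\in Z}(\mathrm{in}_v(z)-v(z))\le SJ.$$
For a shadow, the jumps add at most $SJ$. For the agent, replacing list entries by samples adds at most $2\eta N+2SAb\le J$, by (6). So Lemma 4.7 applies with $\Delta=2SJ$.

Every move that we are counting, except possibly the $k$-th, is marked and followed by an unmarked step. The count is therefore at most $S(2SJ+2)+1\le3S^2J$. Summing over $S$ states and $SAL$ items gives $X$. ∎

We also need to bound the total missing mass. If $\sigma(y,k)=a$ has been played $n\ge1$ times before at $y$, and $k\le N$, then $(y,a,\lfloor\log_2n\rfloor)\in K(y,k)$. Summing (3) over all unfrozen log entries gives
$$\sum_y\sum_{k\le N}\mu_{K(y,k)}(y,\sigma(y,k))\le SA+2S\eta N+2S^2ALb\le SLJ.\tag{8}$$

### 4.4 Convergence and regret

*Proof of Theorem 4.3.* Fix a good run. With $C=H$ all values lie in $[0,H]$, so clipping has no effect. By (4) and monotonicity, $V_K\ge V^*$, and $V_K$ is nonincreasing in $K$.

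For an unfrozen entry with label $K=K(y,k)$ and action $a=\sigma(y,k)$, let
$$\Phi(y,k)=Q_K(y,a)-Q^*(y,a)=[V_K(y)-V^*(y)]+[V^*(y)-Q^*(y,a)].$$
Both brackets are nonnegative. For a state visited at least $N$ times, let $\varphi(y)$ be the least value of $\Phi(y,k)$ over $k\le N$ with $\sigma(y,k)=\pi(y)$. Then the gap of $\pi(y)$ is at most $\varphi(y)$. Since labels increase, we also have
$$V_{K(y,N)}(y)-V^*(y)\le\varphi(y).\tag{9}$$
Let $x$ maximize $\varphi$, and write $\varphi^*=\varphi(x)$. It suffices to show that $\varphi^*\le\varepsilon$.

Consider $\mathrm{Shadow}(x,N-1)$, with positions $z_t$ and actions $a_t$. Let $U$ be its set of unfrozen moves. If $t\in U$ uses entry $(y,k)$, put $\psi_t=(\Phi(y,k)-\gamma\varphi^*)_+$. Put $\psi_t=0$ for $t\notin U$. Define $D_K=(V_K-V^*-\varphi^*)_+$, which takes values in $[0,H]$. By (4),
$$\psi_t\le\gamma\,PD_{K_t}(z_t,a_t)+H\mu_{K_t}(z_t,a_t)\qquad(t\in U).\tag{10}$$

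First we replace expectations by the shadow's successors. Group the moves of $U$ by state and label. There are at most $S(SAL+1)$ groups, and each reads consecutive entries among the first $N$ of one list. By Lemma 4.1, the number of a group's successors in any set $Y$ is within $2(\eta N+b)$ of the group's size times the probability of $Y$. Integrating over the level sets of $D_K$ and summing over groups gives
$$\sum_{t\in U}PD_{K_t}(z_t,a_t)\le\sum_{t\in U}D_{K_t}(z_{t+1})+H\cdot SALJ.\tag{11}$$

Next, suppose step $t+1$ is a move with $K_{t+1}\subseteq K_t$. Then
$$D_{K_t}(z_{t+1})\le D_{K_{t+1}}(z_{t+1})\le\psi_{t+1}.$$
The second inequality follows from the definition of $\Phi$ if that move is unfrozen, and from (9) if it is frozen. The supposition fails for at most $X+SJ+1$ values of $t\in U$: at most $X$ by Lemma 4.8, at most $SJ$ before jumps, and the last step.

Summing (10) and using (8) and (11), we obtain
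$$(1-\gamma)\sum_t\psi_t\le H(X+SJ+1+SALJ+SLJ)\le2HX.$$

At least $N/A-1\ge N/(2A)$ of the shadow's moves from $x$ use $\pi(x)$, and each of them has $\psi_t\ge\varphi^*/H$. Hence, by (2),
$$\varphi^*\le\frac{4AH^3X}N=\tilde O\left(\frac{S^8A^{7/2}H^3}{\rho\sqrt N}\right).$$
This is at most $\varepsilon$ for $N$ of the stated order. ∎

*Proof of Theorem 4.4.* Fix a good run, and let $V_0=h+gT-C$. By (1) and (4),
$$\max_aQ_K[V_0]\ge g+h-C/T+\gamma(gT-C)=V_0.$$
Also $\mathrm{clip}(V_0)=V_0$. Monotonicity gives $V_K\ge V_0\ge gT-C$ for every $K$.

Let $h_t=V_{K_t}-\min V_{K_t}$, which takes values in $[0,C]$. Since $V_{K_t}(s_t)\le Q_{K_t}(s_t,a_t)$, inequality (4) yields
$$g-r(s_t,a_t)\le[Ph_t(s_t,a_t)-h_t(s_{t+1})]+[h_t(s_{t+1})-h_t(s_t)]+C\mu_{K_t}(s_t,a_t)+C/T.$$

The first brackets are martingale differences bounded by $C$, where we set $h_t=0$ if the algorithm has fallen back to a fixed action. By Azuma's inequality, their sum is at most $C\sqrt{2T\ln(1/\delta)}$ except with probability $\delta$.

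The second brackets telescope except when the label changes. By Lemma 4.8, items are gained at most $X$ times along the trajectory. Since $K_1=\emptyset$, they are lost at most $X$ times. These brackets therefore sum to at most $C(2X+1)$.

By (8), the remaining terms sum to at most $C(SLJ+1)$. The theorem follows from (2). ∎

### 4.5 Limitations

We have not optimized the powers of $S$, $A$ and $H$, and the bounds are far from practical. The algorithm assumes known rewards and exact arithmetic, and Theorem 4.4 assumes known $T$ and $C$. The decision at time $t$ requires at most $2t+SJ$ simulated steps and one planning problem.

The dependence on $\varepsilon$, $\rho$ and $T$ cannot be improved beyond logarithms. A two-armed Bernoulli bandit embeds in a three-state MDP, in which the action at $x$ determines the probability of passing through a rewarding state on the way back to $x$. Definition 3.3 then implies bandit replicability.

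- For $\rho<1/18$ and $\Delta\le1/8$, every replicable two-armed bandit algorithm has expected regret $\Omega(\min\{1/(\rho^2\Delta),T\Delta\})$ on some instance (Deb and Banerjee, 2026, Theorem 2). Taking $\Delta=1/(\rho\sqrt T)$ gives $\Omega(\sqrt T/\rho)$.
- If one arm is fair, $\pi(x)$ replicably distinguishes a coin of bias at least $\frac12+\tau$ from one of bias at most $\frac12-\tau$, where $\tau=2\varepsilon/\gamma$, using at most $N$ flips. For $\delta<1/16$ this requires $N=\Omega(1/(\rho^2\tau^2))$ (Impagliazzo et al., 2022).

## 5 A lower bound under external restarts

Our proofs use the fact that a walk leaves each set as often as it enters, up to one. A restart from a fixed distribution can be modeled as a transition, so it preserves this property. Ordinary episodic RL also tolerates arbitrary sequences of start states (Azar et al., 2017). Replication by visits does not, even when both runs draw their sequences from one known distribution.

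**Theorem 5.1.** *Let $d\ge1$ and $A\ge3$ satisfy $E:=\lfloor(A/(9d\ln A))^d\rfloor\ge1$. There are a family of deterministic MDPs with $(d+1)d^2A^3+2$ states, $A$ actions and episode length $d+2$, and a distribution $\mathcal D$ over infinite sequences of start states, with the following property.*

*Suppose that on each MDP in the family, two runs with independent start sequences from $\mathcal D$ have agreeing logs with probability at least $7/8$. Then for some MDP and some sequence in the support of $\mathcal D$, with probability at least $1/2$ the algorithm earns nothing in its first $E$ episodes, while the optimal policy earns $1$ in each.*

*Proof.* The states are a sink, a goal, and the pairs $(i,p)$ with $0\le i\le d$ and $p\in\mathbb Z_{dA}\times\mathbb Z_{dA^2}$. For $i<d$, action $a\in\{0,\dots,A-1\}$ leads from $(i,p)$ to $(i+1,\,p+(a,a^2))$. The goal pays $1$ and leads to the sink. All other rewards are zero.

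In $\mathcal M_0$, every state of layer $d$ leads to the sink. In $\mathcal M_z$, the single state $z$ of layer $d$ leads to the goal instead.

With probability $1/2$, the distribution $\mathcal D$ gives a fixed sequence that cycles through all states. Otherwise it repeats $(0,p)$ forever, for a uniformly random $p$.

Fix the seed. The cyclic run in $\mathcal M_0$ defines a complete log $\sigma$. Put
$$w(z,a)=\sum_{k\le E:\ \sigma(z,k)=a}\frac1k,\qquad\text{so that}\qquad\sum_aw(z,a)\le1+\ln E\le2d\ln A.$$
For $n\le E$, at most $n\,w(z,a)$ of the first $n$ entries at $z$ equal $a$.

For a start $p$ and an action $a$, let $z_i=(i,\,p+i(a,a^2))$. The only path from $z_0$ to $z_i$ repeats $a$. Indeed, the sums are too small to wrap around, so any such path has $\sum_ja_j=ia$ and $\sum_ja_j^2=ia^2$. These imply $\sum_j(a_j-a)^2=0$.

Consider $E$ episodes from $z_0$ that follow $\sigma$. By the uniqueness of these paths, the number that reach $z_d$ is at most
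$$E\prod_{i<d}w(z_i,a)\le E\Big(\frac1d\sum_{i<d}w(z_i,a)\Big)^d.$$
For uniform $(p,a)$, each $z_i$ is uniform in its layer and independent of $a$. The average in parentheses thus has expectation at most $2d\ln A/A$. With probability at least $3/4$ it is at most $8d\ln A/A$. The displayed bound is then at most $(8/9)^d<1$, so $z_d$ is not reached.

Two independent start sequences are of different types with probability $1/2$. So, over the seed and $p$, the run that repeats $(0,p)$ departs from $\sigma$ with probability at most $1/4$. Hence there is a pair $(p,a)$ for which that run misses $z_d$ in its first $E$ episodes with probability at least $1/2$. On this event it behaves identically in $\mathcal M_{z_d}$ and earns nothing. ∎

For $A=d^3$ and large $d$, the MDPs have polynomial size and $E\ge A^{d/2}$. A uniformly random log is replicable and finds the reward within $A^d$ episodes in expectation. So on this family no replicable algorithm improves on random exploration by more than a polynomial. Without replicability, optimistic planning has at most $SA$ suboptimal episodes, since each such episode tries a new state-action pair.

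## 6 Related work

Replicability and its basic tool, rounding to a randomly shifted grid, are due to Impagliazzo et al. (2022). Eaton et al. (2023) and Karbasi et al. (2023) began its study in RL. The episodic R-max of Eaton et al. is the closest predecessor of our algorithm, since it replicates the course of exploration as well as the output.

Hopkins et al. (2025) reduced the cost of a replicable output policy to $\tilde O(S^2A)$ samples in the episodic setting, suppressing the other parameters. Later work treats linear function approximation (Eaton et al., 2025) and list replicability (Zhang et al., 2025). These results use a generative model or episodes, and we know of no earlier guarantee for a single trajectory. Definition 3.3 extends the bandit definition of Esfandiari et al. (2023), whose cost is studied by Deb and Banerjee (2026).

Our planner uses standard ideas. Optimism about missing probability mass follows R-max and interval estimation (Strehl and Littman, 2008). The regret decomposition and doubling counts follow Jaksch et al. (2010). Span constraints and clipping come from Bartlett and Tewari (2009), Fruit et al. (2018) and Hong et al. (2025).

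Walks driven by a stack of instructions at each vertex appear in Diaconis and Fulton (1991) and Wilson (1996). Holroyd and Propp (2010) use low-discrepancy stacks to imitate Markov chains. Lemma 4.6 is an instance of the least action principle for abelian networks (Fey et al., 2010; Bond and Levine, 2016). In those works the local rules are given in advance, whereas here a learner writes the stacks as it walks. Layered graphs whose paths are unique by convexity, as in Theorem 5.1, were used by Hesse (2003) and go back to Behrend's construction.

## 7 Conclusion & future work

An agent with one trajectory in an arbitrary finite MDP can explore with polynomial sample complexity while replicating every action, provided that actions are matched by visit count. Matching by time is impossible, and external restarts can make matching by visits exponentially expensive.

The main open question is the true dependence on $S$, $A$ and $H$. It would also be useful to remove the knowledge of $T$ and $C$ from the regret bound, and to find a substitute for visit counts when states never repeat.

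## A Proofs

### A.1 Proof of Lemma 4.1

Let $q$ be the least positive integer with $100S^2A(2q+2)2^{-q}\le\rho\eta$. Set
$$\zeta=2^{-q},\qquad m=\frac{\ln(2S^2A/\delta)}{\zeta^2},\qquad w=\frac{\ln2}{\lceil6/\eta\rceil},\qquad b_0=\lceil4\eta m\rceil+1,\qquad b=2Sb_0.$$
Then $b$ has the stated order, and $2\zeta\le\eta/10\le w\le\eta/6$. The seed selects a uniformly random shift of the grid $w\mathbb Z$.

**Concentration.** Fix $(x,a,y)$. Let $p=P(y|x,a)$, and let $G(n)$ count $y$ among the first $n$ samples. For either sign, $\exp(\pm\zeta(G(n)-np)-\zeta^2np)$ is a nonnegative supermartingale, because $e^s-1-s\le s^2$ for $|s|\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$|G(n)-np|\le\zeta(np+m)\quad\text{for all }n\text{ and all }(x,a,y).\tag{12}$$
Assume this event. Summing over $y\in Y$ proves property 2 for the samples.

**Rounding.** For $j\ge0$, put
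$$\ell_j=\ln(1+2^jp/m),\qquad\hat\ell_j=\ln(1+G(2^j)/m).$$
By (12), $|\hat\ell_j-\ell_j|\le2\zeta$. Round $\hat\ell_j$ down to the grid and subtract $w$, obtaining $\tilde\ell_j\in[\ell_j-3w,\ \ell_j]$. The estimate $p_j=m(e^{\tilde\ell_j}-1)/2^j$ satisfies
$$(1-3w)p-3wm/2^j\le p_j\le p.$$
Let $j(k)=\lfloor\log_2\lceil k/4\rceil\rfloor$, so that $2^{j(k)}>k/8$. Define $f_y(0)=0$ and
$$f_y(n)=\max\Big(0,\ \max_{1\le k\le n}\lfloor kp_{j(k)}\rfloor\Big).$$
This function is nondecreasing, its value at $n$ depends on only the first $\lceil n/4\rceil$ samples, and
$$(1-\eta/2)np-b_0\le f_y(n)\le np.\tag{13}$$

**Lists.** Begin the list of $(x,a)$ with $Sb_0$ copies of $x$. At stage $n=1,2,\dots$, append $f_y(n)-f_y(n-1)$ copies of each $y$, in a fixed order. By (13), the length after stage $n$ lies between $(1-\eta/2)n$ and $n+Sb_0$.

Entry $i$ is therefore written by stage $2i$, which uses $\lceil i/2\rceil$ samples. Outside the event (12), define entry $i$ to be $x$ if it has not been written by that stage. This proves property 1.

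Now let $p=P(Y|x,a)$, and let $F$ count $Y$ among the first $k$ entries. These entries are written by stage $\lceil k/(1-\eta/2)\rceil$, so
$$F\le(1+\eta)kp+Sb_0+1.$$
If $k\ge Sb_0$, they include everything written through stage $k-Sb_0$, so
$$F\ge(1-\eta/2)kp-2Sb_0.$$
The last bound is trivial for smaller $k$. This proves property 2.

**Agreement.** Two runs satisfying (12) compute the same $\tilde\ell_j$ unless a grid point lies within $2\zeta$ of $\ell_j$. There are infinitely many $j$, but they fall into three classes.

- If $2^jp/m\le\zeta$, then $\ell_j\in[0,\zeta]$.
- If $2^jp/m\ge1/\zeta$, then $\ell_j\in\ln(p/m)+j\ln2+[0,\zeta]$. Here $\ln2$ is a multiple of $w$.
- At most $2q$ values of $j$ remain.

Modulo $w$, all the $\ell_j$ thus lie in $2q+2$ intervals of length $\zeta$. The grid comes within $2\zeta$ of any one interval with probability at most $5\zeta/w\le50\zeta/\eta$. Over all $S^2A$ triples, the total is at most $\rho/2$. The failure probability in property 3 is therefore at most $\rho/2+2\delta\le\rho$. ∎

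### A.2 Sample complexity of exploration

Let $\mathcal F_t$ contain the seed and the history through $s_t$. Let $V_t=\mathbb E[\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i})\mid\mathcal F_t]$ be the value of the algorithm itself.

**Corollary A.1.** *In the setting of Theorem 4.3, with probability at least $1-\delta-\delta H/\varepsilon$, we have $V_t\ge V^*(s_t)-3\varepsilon H$ for all but $3HSN\lceil\log_2(1/\delta)\rceil/\varepsilon$ steps.*

*Proof.* The difference $V^*(s_t)-V_t$ is the conditional expectation of the discounted sum of future gaps. Let $B_t$ indicate that step $t$ is among the first $N$ visits to $s_t$, so that $\sum_tB_t\le SN$. Put $Y_t=\mathbb E[\sum_{i\ge0}\gamma^iB_{t+i}\mid\mathcal F_t]$. The conclusion of Theorem 4.3 holds in every good run, so
$$V^*(s_t)-V_t\le\varepsilon H+HY_t+H^2\Pr[\text{the run is not good}\mid\mathcal F_t].$$
By Ville's inequality, the last probability stays at most $\varepsilon/H$ for all $t$, except with probability $\delta H/\varepsilon$.

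From any stopping time, the conditional expectation of the remaining sum of the $Y_t$ is at most $HSN$. The sum therefore grows by a further $2HSN$ with probability at most $1/2$, and any overshoot is at most $H$. Repeating this argument gives $\sum_tY_t\le3HSN\lceil\log_2(1/\delta)\rceil$, except with probability $\delta$. Dividing by $\varepsilon$ bounds the number of steps with $Y_t>\varepsilon$. ∎
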